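\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\hat\widehat
\newcommand\R{\mathbb{R}}
\newcommand\K{\mathbb{K}}
\newcommand\E{\mathbb{E}}
\newcommand\X{\mathbb{X}}
\renewcommand\P{\mathbb{P}}
\newcommand\Var{{\sf Var}}

\title{Bootstrapping the Debiased Estimator\\ without Gaussian Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CC} showed that bootstrapping the debiased kernel density estimator gives a simultaneous confidence band with coverage error $O((\log^7 n/(nh^d))^{1/8})$, even at the bandwidth that is optimal for the ordinary estimator.
Their argument rests on coupling, comparison and anti-concentration theorems for Gaussian suprema.
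We give an elementary proof in which no Gaussian variable appears.
Redrawing one observation shows that the largest coordinate of a sum of independent vectors rarely falls in a given short interval, and one pass of Lindeberg's replacement then compares the sample with the bootstrap sample.
The proof quotes only Bernstein's inequality and the textbook maximal inequality for VC-type classes.
It yields the smaller error $o((nh^d)^{-1/6})$, which confirms a conjecture of Cheng and Chen.
We also state a moment condition on the kernel that their bias calculation uses tacitly, and show that the theorem is false without a condition of this kind.
\end{abstract}

\section{Introduction}

A confidence band for a density has to account for two errors, the bias of the estimator and its random fluctuation.
The bootstrap reproduces only the second.
\citet{CC} therefore proposed to bootstrap the debiased kernel density estimator (KDE) of \citet{CCF}, whose bias is negligible at the bandwidths used in practice.
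Their main result, Theorem~4 of their paper, says that the resulting band covers the whole density with probability $1-\alpha+O((\log^7 n/(nh^d))^{1/8})$.

The bias in this theorem is controlled by a Taylor expansion.
The difficulty is to show that the bootstrap reproduces the law of the supremum of the fluctuation, and there are two established ways to do so.
The first, taken by Cheng and Chen, couples the supremum and its bootstrap version with the suprema of two Gaussian processes, compares these processes, and applies a Gaussian anti-concentration inequality \citep{CCK14a,CCK14b,CCK15,CCK16}.
The second discretizes the supremum and invokes a bootstrap theorem for high-dimensional vectors \citep{CCK17,DZ,CCKK22}.
Those theorems have long proofs, which again obtain anti-concentration from a Gaussian vector.
They also assume a lower bound on the variances, which fails here because the density vanishes at the edge of its support.

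In this paper we prove anti-concentration directly for the statistic at hand.
Let $T$ be the largest coordinate of a sum of independent centered vectors, and redraw one summand.
The law of $T$ does not change, while the coordinate that was largest takes a small random step with almost no drift.
If $T$ were often in a short interval, this step would increase the mean of a convex function that bends on that interval, which is impossible.
The argument takes a few lines and applies to every bounded independent sum.
In particular it applies to sums made partly of data and partly of bootstrap data, so we can pass from one sample to the other by exchanging one observation at a time.

\medskip
\emph{Main Contributions.}
\begin{itemize}
\item We prove an anti-concentration inequality for maxima of independent sums by redrawing one summand (Lemma~\ref{lem:anti}).
\item We compare two such maxima through their moments. One power series replaces the usual derivative bounds and Taylor remainders (Lemma~\ref{lem:comp}).
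\item We deduce the theorem of Cheng and Chen in every dimension and over their whole range of bandwidths, with a smaller error (Theorem~\ref{thm:main}).
\item We show that a moment condition on the kernel, implicit in their proof, cannot be omitted (Remark~\ref{rm:moment}).
\end{itemize}

\emph{Related Work.}
The closest work is \citet{DZ}, from which we take the idea of applying the method of \citet{Lin} directly to the sample and the bootstrap sample and matching more than two moments.
From \citet{CCKK22} we take the idea that a replacement matters only when the maximum is near the threshold.
They control this event by an iterated randomized replacement, which Lemma~\ref{lem:anti} makes unnecessary here.
Our test function is a function of the soft maximum used by \citet{Cha} and \citet{CCK13}.
\citet{Neu} coupled the KDE directly with its bootstrap version.
That coupling is for Lipschitz kernels of compact support, and its error, about $(nh^d)^{-1/(d+4)}$, is too large for our purpose when $d$ is large.

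Redrawing one summand is the device of \citet{ES} and \citet{Ste}.
For Rademacher sums, \citet{OST} proved anti-concentration of maxima without Gaussian approximation, building on \citet{Kan}.
For Gaussian vectors, density bounds are derived from integration by parts and convexity in \citet{IG}, and Lemma~\ref{lem:anti}(a) can be viewed as a discrete counterpart of that argument.
We have not seen it stated for general summands.
The observation that coordinates of small variance are harmless at positive levels is used for Gaussian maxima by \citet{Vij}.

\emph{Outline.}
Sections~\ref{sec:est} and~\ref{sec:band} recall the estimator and the band.
Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:disc} comments on their scope.
Appendix~\ref{app:proofs} contains the complete proof.
Appendix~\ref{app:example} gives the counterexample and is not used in the proof.

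\section{Debiased Estimator}\label{sec:est}

Let $X_1,\dots,X_n$ be IID from a distribution $P$ on $\R^d$ with density $p$ and support $\K$.
Fix a kernel $K$ with $\int uu^TK(u)\,du=c_K\mathbf I_d$ and a number $\tau\in(0,\infty)$.
For a bandwidth $h>0$, write $N=nh^d$.
The \emph{debiased KDE} is
\[
\hat p_{\tau,h}(x)=\frac1N\sum_{i=1}^n M_\tau\Big(\frac{x-X_i}{h}\Big),
\qquad
M_\tau(u)=K(u)-\tfrac12c_K\tau^{d+2}(\nabla^2K)(\tau u),
\]
where $\nabla^2$ is the Laplacian.
It is the ordinary KDE minus an estimate, at bandwidth $h/\tau$, of the leading bias term $\frac12c_Kh^2\nabla^2p$.
We denote the remaining bias by
\[
B_h=\sup_{x\in\R^d}|\E\,\hat p_{\tau,h}(x)-p(x)|.
\]

\section{Confidence Bands}\label{sec:band}

Draw $X_1^*,\dots,X_n^*$ with replacement from the data, and let $\hat p^*_{\tau,h}$ be the debiased KDE of this sample.
Fix $\alpha\in(0,1)$, and let $\hat t_{1-\alpha}$ be the $(1-\alpha)$ quantile of $\|\hat p^*_{\tau,h}-\hat p_{\tau,h}\|_\infty$ given the data.
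Here the $a$ quantile of a distribution function $G$ is $G^{-1}(a)=\inf\{t:G(t)\ge a\}$.
The band of \citet{CC} is
\[
\hat C_{1-\alpha}(x)=\big[\hat p_{\tau,h}(x)-\hat t_{1-\alpha},\ \hat p_{\tau,h}(x)+\hat t_{1-\alpha}\big].
\]
The supremum in $\|\cdot\|_\infty$ may be taken over $\K$ or over $\R^d$; we treat both choices.
We follow the usual convention that suprema over $x$ are measurable, which is automatic when $M_\tau$ is continuous.

\section{Theoretical Analysis}\label{sec:theory}

\noindent{\bf Assumptions.}
\begin{itemize}
\item[(K1)] $K$ is a symmetric second-order kernel: $K(-u)=K(u)$, $\int K=1$ and $\int uu^TK(u)\,du=c_K\mathbf I_d$.
Its partial derivatives $D^\nu K$, $0\le|\nu|\le2$, are bounded and satisfy $\int\|u\|^2|D^\nu K(u)|\,du<\infty$.
\item[(K2)] The class $\{y\mapsto (D^\nu K)((x-y)/h):x\in\R^d,\ h>0,\ |\nu|\le2\}$ is of VC type.
That is, it is uniformly bounded, and there are $A,V$ such that for every probability measure $Q$ and every $\epsilon\in(0,1]$ it is covered by $(A/\epsilon)^V$ balls of radius $\epsilon$ in $L_2(Q)$.
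\item[(P)] The support $\K$ is compact, and $p$ belongs to the H\"older class $\Sigma(2+\delta_0,L_0)$ on $\R^d$ for some $L_0>0$ and $2/3<\delta_0\le2$.
\item[(M)] $\int\|u\|^{2+\gamma}|K(u)|\,du<\infty$ for some $\gamma>2/3$.
Decreasing $\gamma$ if necessary, we take $\gamma\le\min(\delta_0,1)$.
\end{itemize}

(K1), (K2) and (P) are the assumptions of \citet{CC}.
(M) concerns only the bias, and it holds for the Gaussian kernel and for every kernel of compact support.
Cheng and Chen do not list it, but their bias bound integrates a Taylor remainder of order $2+\delta_0$ against $K$ and so uses a moment of that order, which implies (M).

Our proof quotes two textbook inequalities.
\begin{itemize}
\item[(F1)] \emph{Bernstein's inequality} \citep[Theorem~2.10]{BLM}.
If $Z_1,\dots,Z_n$ are independent and centered, $|Z_i|\le a$ and $\sum_i\E Z_i^2\le v$, then $\P(|\sum_iZ_i|>\sqrt{2vy}+ay)\le2e^{-y}$ for all $y>0$.
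\item[(F2)] \emph{Maximal inequality} \citep[Theorem~2.14.1]{VW}.
If $\mathcal F$ is of VC type and $Q$ is the empirical measure of $L$ independent draws from $P$, then $\E\sup_{f\in\mathcal F}|Qf-Pf|\le CL^{-1/2}$.
The constant depends only on $A$, $V$ and the uniform bound.
\end{itemize}
(F2) serves only to discretize the supremum, and any polynomial rate would do in its place.

We begin with the bias, for which the calculation is the usual one.

\begin{lem}[Bias]\label{lem:bias}
Under (K1), (P) and (M), $B_h=O(h^{2+\gamma})$.
\end{lem}

The next three results concern random vectors in $\R^m$.
In them $n\ge3$, $\ell=\log(mn)\ge1$, and $\max s$ is the largest coordinate of $s\in\R^m$.

\begin{lem}[Anti-concentration]\label{lem:anti}
Let $S=\xi_1+\dots+\xi_n$, where the $\xi_i$ are independent centered vectors with values in $[-b,b]^m$.
Let $v_j=\Var(S_j)$ and $T=\max S$, and let $J$ be the first index with $S_J=T$.
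Let $r\ge2b$.
\begin{itemize}
\item[(a)] For every $t\in\R$, \ $\E\big[v_J\,I(|T-t|\le r)\big]\le8r\,\E|T|$.
\item[(b)] If $\max_jv_j\le2$, $c\in(0,1]$ and $t\ge c$, then $\P(|T-t|\le r)\le192c^{-2}\ell^{3/2}r+2/n$.
\end{itemize}
\end{lem}

The summands in Lemma~\ref{lem:anti} need not have the same law, so it applies to every intermediate sum in a Lindeberg replacement.
This gives the following comparison.
A \emph{monomial} of degree $k$ is a function $\pi(u)=u_{j_1}\cdots u_{j_k}$, where indices may repeat.

\begin{lem}[Comparison by moments]\label{lem:comp}
Let $\xi$ and $\zeta$ be centered vectors with values in $[-b,b]^m$, and assume $\max_jn\E\xi_j^2\le1$.
Suppose that for some $\beta\in[1,1/b]$,
\begin{equation}\label{eq:match}
n\beta^k\,|\E\pi(\xi)-\E\pi(\zeta)|\le1
\quad\text{for every monomial $\pi$ of degree $k\ge2$.}
\end{equation}
Let $S$ and $S'$ be sums of $n$ independent copies of $\xi$ and of $\zeta$, respectively.
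Then for $c\in(0,1]$,
\[
\sup_{t\ge c}\big|\P(\max S\le t)-\P(\max S'\le t)\big|\le C\Big(\frac{\ell^{5/2}}{\beta}+\frac1n\Big),
\]
where $C$ depends only on $c$.
\end{lem}

Sample moments are close to population moments, so Lemma~\ref{lem:comp} applies to the bootstrap.
The shift $\eta$ in the next statement will absorb the bias and the discretization error.

\begin{prop}[Bootstrapping a maximum]\label{prop:boot}
Let $\xi_1,\dots,\xi_n$ be IID centered vectors with values in $[-b,b]^m$ whose coordinates come in pairs $z,-z$.
Let $S=\sum_i\xi_i$ and $T=\max S=\max_j|S_j|$, and assume $\max_j\Var(S_j)=1$.
Let $\xi_1^*,\dots,\xi_n^*$ be a bootstrap sample, and let $\hat q$ be the conditional $(1-\alpha)$ quantile of $T^*=\max(\sum_i\xi_i^*-S)$.
Then for every $\eta\in\R$,
\[
\big|\P(T\le\hat q+\eta)-(1-\alpha)\big|\le C\big(\ell^{11/4}b^{1/2}+\ell^{3/2}|\eta|\big),
\]
where $C$ depends only on $\alpha$.
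\end{prop}

For the debiased KDE, $b$ is of order $N^{-1/2}$ and $m$ is polynomial in $n$.
This leads to the main result.

\begin{thm}[Coverage of the confidence band]\label{thm:main}
Assume (K1), (K2) and (P), and fix $\tau\in(0,\infty)$ and $\alpha\in(0,1)$.
Let $h=n^{-1/\varpi}$, where $\varpi>0$ is such that $nh^{d+4}/\log n\to c_0\in[0,\infty)$ and $nh^d/\log n\to\infty$.
Then
\begin{equation}\label{eq:main}
\P\big(p(x)\in\hat C_{1-\alpha}(x)\ \forall x\in\K\big)
=1-\alpha+O\bigg(\Big(\frac{\log^{11}n}{nh^d}\Big)^{1/4}+B_h\sqrt{nh^d\log^3n}\bigg).
\end{equation}
Under (M), the second error term is $O((nh^d)^{-\gamma/4}\log^{3/2}n)$.
The coverage error is then $o((nh^d)^{-1/6})$, and in particular
\[
\P\big(p(x)\in\hat C_{1-\alpha}(x)\ \forall x\in\K\big)=1-\alpha+O\bigg(\Big(\frac{\log^7n}{nh^d}\Big)^{1/8}\bigg).
\]
\end{thm}

The last display is Theorem~4 of \citet{CC}.
The admissible bandwidths include $h=n^{-1/(d+4)}$, the rate produced by the standard selectors for the ordinary KDE.

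\begin{remark}\label{rm:moment}
Some condition like (M) is necessary for the conclusion.
Appendix~\ref{app:example} gives a kernel and a density satisfying (K1), (K2) and (P) for which the coverage tends to $0$.
Thus the theorem of Cheng and Chen has to be read with the moment condition that its proof uses.
Equation~\eqref{eq:main} holds without it.
\end{remark}

\begin{remark}
In their Remark~7, Cheng and Chen conjecture that the coverage error can be improved to $O((\log^7n/(nh^d))^{1/6})$.
Theorem~\ref{thm:main} confirms this.
If $\delta_0\ge1$ and $K$ has a finite third absolute moment, it gives $O((\log^{11}n/(nh^d))^{1/4})$.
\end{remark}

\section{Discussion}\label{sec:disc}

We have derived the validity of the bootstrap band from a convexity inequality, a power series and two standard tail bounds.
We close with two comments on scope.

\begin{itemize}
\item {\bf Sharper rates.}
We have not optimized the logarithms.
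Proposition~\ref{prop:boot} has the same power of the sample size as the bootstrap bound of \citet{CCKK22}.
It has more logarithmic factors, but it needs only one coordinate of nonnegligible variance.
For standardized coordinates, Gaussian approximation at rates near $n^{-1/2}$ is now available by more elaborate methods \citep{CCKK26,LM}.
\item {\bf Other results of Cheng and Chen.}
Their Theorem~3, a Gaussian approximation, is a step towards the coverage theorem; our argument bypasses it and does not reprove it.
They also state analogues of the coverage theorem for level sets and for regression, which we do not treat.
\end{itemize}

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:bias}]
By (P), $p$ has compact support and its second derivatives are bounded and $\gamma$-H\"older.
Integrating by parts twice,
\[
\E\,\hat p_{\tau,h}(x)=\int K(u)p(x-hu)\,du-\tfrac12c_Kh^2\int K(u)\nabla^2p(x-hu/\tau)\,du .
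\]
By Taylor's formula, (K1) and (M), the first integral is $p(x)+\frac12c_Kh^2\nabla^2p(x)+O(h^{2+\gamma})$ and the second is $\nabla^2p(x)+O(h^\gamma)$, uniformly in $x$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
{\bf Part (a).}
Let $\phi$ be a function whose derivative $\phi'(u)$ is the length of $(-\infty,u]\cap[t-2r,t+2r]$.
Then $\phi$ is convex, $0\le\phi'\le4r$, and
\[
\phi(u+z)-\phi(u)\ge z\phi'(u)+\tfrac12z^2I(|u-t|\le r)\qquad\text{for }|z|\le r .
\]
Replace $\xi_i$ by an independent copy $\xi_i'$, and let $T_i$ be the new maximum.
It has the same law as $T$.
Looking only at the coordinate $J$, we see that $T_i\ge T+D_i$, where $D_i=\xi'_{iJ}-\xi_{iJ}$ and $|D_i|\le r$.
Since $\phi$ is nondecreasing,
\[
0=\E[\phi(T_i)-\phi(T)]\ge\E\big[D_i\phi'(T)+\tfrac12D_i^2I(|T-t|\le r)\big].
\]
Given $\xi_1,\dots,\xi_n$, the index $J$ is fixed, the means of the $D_i$ add up to $-S_J=-T$, and their variances add up to $v_J$.
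Summing over $i$ therefore gives
\[
\tfrac12\E\big[v_JI(|T-t|\le r)\big]\le\E[T\phi'(T)]\le4r\,\E|T| .
\]

{\bf Part (b).}
We may assume $\ell r\le c/4$, since otherwise the bound exceeds $1$.
Then $r\le c/4$ and $b\ell\le c/8$.
By (F1), outside an event of probability at most $2me^{-\ell}=2/n$,
\begin{equation}\label{eq:coord}
|S_j|\le\sqrt{2v_j\ell}+b\ell\qquad\text{for all }j .
\end{equation}
Since always $|T|\le nb$, we get $\E|T|\le2\sqrt\ell+b\ell+2b\le3\sqrt\ell$.
If \eqref{eq:coord} holds and $|T-t|\le r$, then $\sqrt{2v_J\ell}\ge c-r-b\ell\ge c/2$, so $v_J\ge c^2/(8\ell)$.
By part (a),
\[
\P(|T-t|\le r)\le\frac{8\ell}{c^2}\cdot8r\cdot3\sqrt\ell+\frac2n .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
{\bf Test function.}
Fix $t\ge c$ and put $r=3\ell/\beta\ge2b$.
For $s\in\R^m$ define
\[
w_j(s)=(3/2)^{\beta(s_j-t)},\qquad W=\sum_jw_j,\qquad F=e^{-W},\qquad H(s)=I(|\max s-t|\le r)+\frac1n .
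\]
Since $(3/2)^3>e$, we have $W(s)\le1/n$ when $\max s<t-r$, and $W(s)\ge n$ when $\max s>t+r$.
Hence, for all $s$,
\begin{equation}\label{eq:H}
|F(s)-I(\max s\le t)|\le H(s),\qquad e^{-W(s)/2}-e^{-W(s)}\le H(s).
\end{equation}

{\bf One replacement.}
Fix $s$.
Then
\[
F(s+u)=e^{-W(s)}e^{-g(\beta u)},\qquad\text{where}\quad g(z)=\sum_jw_j(s)\big((3/2)^{z_j}-1\big).
\]
The power series of $g$ has no constant term, and its coefficients are nonnegative with sum $g(1,\dots,1)=W(s)/2$.
So the absolute values of the coefficients of $e^{-g}-1=\sum_{k\ge1}(-g)^k/k!$ have sum at most $e^{W(s)/2}-1$.
By \eqref{eq:H},
\[
F(s+u)=F(s)+\sum_\pi a_\pi(s)\,\pi(\beta u)\qquad\text{with}\quad\sum_\pi|a_\pi(s)|\le H(s),
\]
where $\pi$ runs over the monomials of positive degree.
As $\beta b\le1$, we may take expectations term by term at $u=\xi$ and at $u=\zeta$.
The linear terms have mean zero, and \eqref{eq:match} bounds the others.
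Thus
\begin{equation}\label{eq:swap}
|\E F(s+\xi)-\E F(s+\zeta)|\le H(s)/n .
\end{equation}

{\bf All replacements.}
Take mutually independent copies $\xi_i$ of $\xi$ and $\zeta_i$ of $\zeta$, and let $R_i=\xi_1+\dots+\xi_{i-1}+\zeta_{i+1}+\dots+\zeta_n$.
Then $\E F(S)-\E F(S')=\sum_i\E[F(R_i+\xi_i)-F(R_i+\zeta_i)]$.
Applying \eqref{eq:swap} given $R_i$, and then \eqref{eq:H}, we obtain
\[
\big|\P(\max S\le t)-\P(\max S'\le t)\big|\le\E H(S)+\E H(S')+\frac1n\sum_{i=1}^n\E H(R_i).
\]
By \eqref{eq:match}, $n\E\zeta_j^2\le1+\beta^{-2}\le2$.
So every coordinate of $S$, $S'$ and $R_i$ has variance at most $2$.
Lemma~\ref{lem:anti}(b), with a zero summand added to $R_i$, bounds each expectation on the right by $192c^{-2}\ell^{3/2}r+3/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:boot}]
Put $\varepsilon=\ell^{11/4}b^{1/2}$ and $c=(1-\alpha)/20$.
We may assume that $\varepsilon$ is below a small constant depending on $\alpha$, since otherwise the claim is trivial.
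In particular $b\ell\le1/32$ and $2b\le c$.
Some coordinate of $S$ has variance $1$, so $1/n\le b^2\le\varepsilon$.

{\bf Moments.}
There are at most $m^k$ monomials $\pi$ of degree $k$, and each has $|\pi(\xi_1)|\le b^k$ and $n\E\pi(\xi_1)^2\le b^{2k-2}$.
Apply (F1) with $y=k\ell$ to each of them.
On an event $\mathcal E$ of probability at least $1-\sum_{k\ge1}2n^{-k}\ge1-3/n$,
\[
\Big|\sum_i\pi(\xi_i)-n\E\pi(\xi_1)\Big|\le b^{k-1}\big(\sqrt{2k\ell}+2kb\ell\big)\le4kb^{k-1}\sqrt\ell
\]
for all $k\ge1$ and all $\pi$ of degree $k$.
Fix a sample in $\mathcal E$.
The case $k=1$ gives $\max_j|S_j|\le4\sqrt\ell$.
Changing one factor at a time, we get $|\pi(\xi_i-S/n)-\pi(\xi_i)|\le4k(2b)^{k-1}\sqrt\ell/n$.

Let $\zeta=\xi_1^*-S/n$, and let $\E^*$ denote expectation given the sample.
Then $\E^*\zeta=0$ and $\zeta\in[-2b,2b]^m$.
Choose $\beta=(32b\sqrt\ell)^{-1/2}$, so that $\beta\ge1$ and $2b\beta\le1/2$.
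For $k\ge2$ the two preceding bounds give
\[
n\beta^k|\E^*\pi(\zeta)-\E\pi(\xi_1)|\le8\beta\sqrt\ell\cdot k(2b\beta)^{k-1}\le8\beta\sqrt\ell\cdot4b\beta=1 .
\]
Let $G$ be the distribution function of $T$, and $\hat G$ the conditional one of $T^*$.
Lemma~\ref{lem:comp}, with $2b$ in place of $b$, shows that on $\mathcal E$
\[
\sup_{t\ge c}|\hat G(t)-G(t)|\le\rho:=C\varepsilon .
\]
We may assume $\rho<\min(\alpha,1-\alpha)/2$.

{\bf Quantiles.}
Apply Lemma~\ref{lem:anti}(a) to a single coordinate $S_j$ of variance $1$, with $t=0$ and $r=c$.
It gives $G(c)\le\P(|S_j|\le c)\le8c<1-\alpha-\rho$.
So the quantiles $q_\pm=G^{-1}(1-\alpha\pm\rho)$ exceed $c$.
On $\mathcal E$ we have $\hat G(q_+)\ge1-\alpha$, and $\hat G(t)<1-\alpha$ for $c\le t<q_-$.
Therefore
\begin{equation}\label{eq:quant}
\P(c<q_-\le\hat q\le q_+)\ge1-3/n .
\end{equation}
With $r=|\eta|+2b$, it follows that
\begin{align*}
\P(T\le\hat q+\eta)&\le\P(T<q_+)+\P(|T-q_+|\le r)+3/n,\\
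\P(T\le\hat q+\eta)&\ge\P(T\le q_-)-\P(|T-q_-|\le r)-3/n .
\end{align*}
Here $\P(T<q_+)\le1-\alpha+\rho$ and $\P(T\le q_-)\ge1-\alpha-\rho$.
By Lemma~\ref{lem:anti}(b), the remaining terms are at most $C(\ell^{3/2}|\eta|+\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The conditions on $h$ say that $d<\varpi\le d+4$.
So $N$ is a positive power of $n$, and $Nh^4\le1$.
Under (M), Lemma~\ref{lem:bias} gives $\sqrt N B_h=O(h^\gamma)=O(N^{-\gamma/4})$ with $\gamma/4>1/6$.
Hence it suffices to prove \eqref{eq:main}.
We take $n$ large, and first take suprema over $\K$.

Put $g_x(y)=M_\tau((x-y)/h)$.
Each $g_x$ is a linear combination, with fixed coefficients, of $d+1$ functions from the class in (K2).
So the classes $\{g_x\}$ and $\{g_x^2\}$, $x\in\R^d$, are of VC type with constants that do not depend on $h$.

{\bf A finite population.}
Let $Q$ be the empirical measure of $n^4$ independent draws from $P$, and let $X_1,\dots,X_n$ be sampled from these draws with replacement.
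With probability at least $1-n^{-2}$ no draw is selected twice, and given this event the $X_i$ are IID from $P$.
Generating the data in this way thus changes the coverage by at most $n^{-2}$.
By (F2) and Markov's inequality, with probability $1-O(1/n)$,
\begin{equation}\label{eq:Q}
|Qg_x-Pg_x|\le1/n\quad\text{and}\quad|Qg_x^2-Pg_x^2|\le1/n\qquad\text{for all }x .
\end{equation}
It is therefore enough to prove \eqref{eq:main} for data that are IID from a fixed $Q$ satisfying \eqref{eq:Q}, with constants that do not depend on $Q$.
The target $p$ and the number $B_h=\sup_x|h^{-d}Pg_x-p(x)|$ are unchanged.
Since $p$ is Lipschitz and $Pg_x=O(h^d)$, \eqref{eq:Q} gives, uniformly in $x$,
\begin{equation}\label{eq:var}
\frac nN\Var_Q(g_x)=\int M_\tau^2(u)p(x-hu)\,du+O\Big(h^d+\frac1N\Big)=p(x)\int M_\tau^2+O\Big(h+\frac1N\Big).
\end{equation}
Here $\int M_\tau^2>0$ because $\int M_\tau=1$.

{\bf A finite maximum.}
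By the VC property there is a set $\X\subset\K$ of at most $n^{C}$ points such that each $x\in\K$ has an $x'\in\X$ with $\|g_x-g_{x'}\|_{L_2(Q)}\le n^{-3}$.
Every atom of $Q$ has mass at least $n^{-4}$, so $|g_x-g_{x'}|\le1/n$ at every atom, and in particular at every $X_i$ and $X_i^*$.
Include a maximizer of $p$ in $\X$.
By \eqref{eq:var}, $\sigma^2=\max_{x\in\X}n\Var_Q(g_x)$ is then of exact order $N$.

Let $\xi_i$ be the vector with coordinates $\pm(g_x(X_i)-Qg_x)/\sigma$, $x\in\X$.
These vectors satisfy the hypotheses of Proposition~\ref{prop:boot} with $b=O(N^{-1/2})$ and $\ell=O(\log n)$.
Replacing $x$ by $x'$ changes each of $\sum_ig_x(X_i)$, $\sum_ig_x(X_i^*)$ and $nQg_x$ by at most $1$.
Together with \eqref{eq:Q}, this gives
\[
\big|N\|\hat p_{\tau,h}-p\|_\infty-\sigma T\big|\le3+NB_h,
\qquad
\big|N\|\hat p^*_{\tau,h}-\hat p_{\tau,h}\|_\infty-\sigma T^*\big|\le2 .
\]
The second bound implies $|N\hat t_{1-\alpha}-\sigma\hat q|\le2$.
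With $\eta=(5+NB_h)/\sigma=O(N^{-1/2}+\sqrt NB_h)$, we conclude that
\begin{equation}\label{eq:sandwich}
\{T\le\hat q-\eta\}\subset\big\{p(x)\in\hat C_{1-\alpha}(x)\ \forall x\in\K\big\}\subset\{T\le\hat q+\eta\}.
\end{equation}
Proposition~\ref{prop:boot} now gives \eqref{eq:main}.

{\bf Suprema over $\R^d$.}
In this case, add to $\X$ a net of the same kind for $\R^d\setminus\K$.
The first inclusion in \eqref{eq:sandwich} still holds, and the second holds whenever the added coordinates of $S$ are at most $\hat q$.
By \eqref{eq:var} these coordinates have variance $O(h+1/N)$.
By \eqref{eq:coord} and \eqref{eq:quant}, outside an event of probability at most $5/n$ they are all $o(1)$ while $\hat q>(1-\alpha)/20$.
So \eqref{eq:main} holds in this case too.
\end{proof}

\section{Justification for Remark~\ref{rm:moment}}\label{app:example}

Let $d=\tau=1$ and $h=n^{-1/5}$, so that $\sqrt Nh^2=1$, and write $\lambda=\log n$.
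Let $p$ be an infinitely differentiable density with support $[-1,1]$ that is largest at $0$ and has $p''(0)<0$.
Let $K$ be the probability density proportional to
\[
(e+u^2)^{-3/2}\{\log(e+u^2)\}^{-5/4}.
\]
Then (K1) and (P) hold.
So does (K2), because $K$ and its derivatives have bounded variation, and the translates and dilates of such a function form a class of VC type \citep[Lemma~22]{NP}.
Put $s^2=p(0)\int M_1^2$ and $a_n=s\sqrt{2\log(1/h)}$.

{\bf Bias.}
Split the first integral in the proof of Lemma~\ref{lem:bias} at $|u|=1/h$, and expand $p$ to fourth order on the inner part.
Both $h^4\int_{|u|\le1/h}u^4K$ and $\int_{|u|>1/h}K$ are $O(h^2\lambda^{-5/4})$.
The second integral in that proof is $p''(x)+O(h^2)$.
Hence, for some $\kappa>0$, all large $n$ and all $|x|\le1/\lambda$,
\begin{equation}\label{eq:bigbias}
\sqrt N\big(\E\,\hat p_{1,h}(x)-p(x)\big)=-\tfrac12p''(x)\int_{|u|>1/h}u^2K(u)\,du+O(\lambda^{-5/4})\ge\kappa\lambda^{-1/4}.
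\end{equation}

{\bf Width of the band.}
Let $Z^*=\sqrt N(\hat p^*_{1,h}-\hat p_{1,h})$ and $U=h\,dZ^*/dx$.
Outside $[-2,2]$ we have $|Z^*|=O(nh^3/\sqrt N)=O(1)$.
By (F2), uniformly in $x$, the conditional variance of $Z^*(x)$ is at most $s^2+O_P(n^{-3/10})$, and that of $U(x)$ is $O_P(1)$.
The function $U$ is Lipschitz with constant $O(n)$, so (F1) on a grid of mesh $1/n$ gives $\sup_{[-2,2]}|U|=O_P(\sqrt\lambda)$.
Restricting $Z^*$ to a grid of mesh $h/\lambda$ in $[-2,2]$ therefore changes its supremum there by $O_P(\lambda^{-1/2})$.
On this grid, (F1) with $y=\log(1/h)+2\log\lambda$ gives $\|Z^*\|_\infty\le a_n+O_P(\lambda^{-1/2}\log\lambda)$.
By Markov's inequality the same bound holds for the conditional quantile:
\begin{equation}\label{eq:width}
\sqrt N\,\hat t_{1-\alpha}\le a_n+O_P(\lambda^{-1/2}\log\lambda).
\end{equation}

{\bf Size of the fluctuation.}
Let $Z=\sqrt N(\hat p_{1,h}-\E\,\hat p_{1,h})$, and let $x_j=jh\lambda$ for $1\le j\le k=\lfloor1/(h\lambda^2)\rfloor$.
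The variables $Z(x_j)$ have variances $s^2+O(\lambda^{-2})$.
Their covariances are $O(\lambda^{-3})$, because $M_1(u)=O(|u|^{-3})$.
We use Proposition~2.1 of \citet{CCK17} in the following form.
For a sum of $n$ IID centered vectors in $[-b,b]^k$ whose coordinates have variances between two positive constants, the maximum is within $C(b^2\log^7(kn))^{1/6}$, in Kolmogorov distance, of the Gaussian maximum with the same covariance.
Here $b=O(N^{-1/2})$, so this distance tends to $0$.
By Slepian's inequality, the maximum of the standardized Gaussian vector is stochastically at least $\sqrt{1-\lambda^{-2}}\max_{1\le j\le k}G_j+G_0/\lambda$, where $G_0,\dots,G_k$ are independent standard normal variables.
Since $\max_{1\le j\le k}G_j=\sqrt{2\log(1/h)}+O_P(\lambda^{-1/2}\log\lambda)$,
\begin{equation}\label{eq:fluct}
\max_jZ(x_j)\ge a_n-O_P(\lambda^{-1/2}\log\lambda).
\end{equation}

Finally, $\lambda^{-1/2}\log\lambda=o(\lambda^{-1/4})$.
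So \eqref{eq:bigbias}, \eqref{eq:width} and \eqref{eq:fluct} show that $\hat p_{1,h}(x_j)-p(x_j)>\hat t_{1-\alpha}$ for some $j$ with probability tending to $1$.
The coverage of the band tends to $0$.

\end{document}
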